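\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\err}{\operatorname{err}}

\title{\bf Stale on Purpose: When Old Models Remove\\ the Heterogeneity Floor of Asynchronous SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On heterogeneous data, asynchronous SGD overweights fast workers, and its guarantees stop at an error floor. Existing remedies redistribute the jobs, rescale the gradients, or store them. We ask whether a server that does none of this can lower the floor using the remaining freedom in the {\tt AsGrad} framework: sending a worker an old model instead of the current one. For smooth, dissipative, non-convex objectives and independent computation times, we determine exactly when it can. If two workers have deterministic and different computation times, no choice of models removes the floor, even for convex objectives. In every other case, a policy that never looks at a gradient removes it entirely. With exact gradients and unequal mean speeds, the best squared gradient norm after $T$ iterations with stepsize $\gamma$ is then $\Theta(1/(\gamma^2T))$. With stochastic gradients we attain $\cO(T^{-1/4})$ and prove that no policy beats $T^{-1/3}$.
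\end{abstract}

\section{Introduction}

Large models are trained on many workers, and these workers rarely run at the same speed. Asynchronous SGD keeps all of them busy: the server applies each gradient on arrival and hands its sender a new job. When the workers hold different data, this biases training towards the fast ones. The known bounds on the squared gradient norm therefore contain an additive term $\zeta^2$, the level of data heterogeneity, which does not decrease with time \cite{mishchenko,asgrad}.

In the {\tt AsGrad} framework of Islamov, Safaryan and Alistarh \cite{asgrad}, the server makes two decisions after each update: which worker receives the next job, and at which \emph{past model} that job is computed. They remove the floor through the first decision, by assigning jobs at random or in shuffled order. Jobs then queue at slow workers while fast ones wait. The second decision serves in their paper to describe batching, and their bounds only worsen as the assigned models get older.

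Here we study the second decision alone. Every worker is always busy, and every gradient is applied immediately with the same constant stepsize. How far can the $\zeta^2$ term be improved?

A symmetry suggests that it cannot be improved at all. Add to each local loss a linear function, with slopes whose speed-weighted sum is zero. This changes the true objective. Yet, whichever models are sent, it leaves the average velocity of the iterate unchanged. We show that this obstruction is real when two workers have fixed and different computation times. Otherwise the \emph{fluctuations} in those times break the symmetry, and old models can amplify their tiny effect until it cancels the whole bias.

\subsection{Contributions}
\begin{itemize}
\item We construct \emph{replay asynchronous SGD}, whose error tends to zero with no dependence on $\zeta$ (Theorem~\ref{th:upper}). It chooses models from arrival times and coin flips only. It is thus a delay pattern under which the unmodified update loses its bias.
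\item We prove a lower bound for every way of choosing models, including by a server that knows the objective (Theorem~\ref{th:lower}). It holds for the best iterate.
\item The two theorems characterize the timing laws for which the floor can be removed. With exact gradients they match in $\gamma$ and $T$, without logarithmic factors (Corollary~\ref{cor:main}). With noise they rule out the usual $T^{-1/2}$ rate, but leave a gap between $T^{-1/3}$ and $T^{-1/4}$.
\item We show that strong convexity can take the place of randomness: with exact gradients and periodic arrivals, old models again remove the floor (Proposition~\ref{prop:periodic}).
\end{itemize}

\section{Related Works}

\subsection{Asynchronous SGD on Heterogeneous Data}
The closest results are the bounds with a $\zeta^2$ floor in \cite{mishchenko,asgrad}. Mishchenko et al.\ \cite{mishchenko} also explain why some dependence on $\zeta$ is unavoidable under arbitrary delays. The corresponding bias in federated learning is known as objective inconsistency \cite{wang}.

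Known remedies change the assignment of workers \cite{koloskova,asgrad}, give each worker its own stepsize \cite{rescaled}, or aggregate gradients before using them \cite{tyurin,ringleader}. Zhu and Wu \cite{zhu} recently analyzed pure asynchronous SGD with constant stepsizes that do not depend on the delays. We know of no earlier upper or lower bound on what the choice of models alone can do to the floor. Our results concern this question, and do not improve on the time complexity of the methods above.

\subsection{Staleness as a Tool}
Mitliagkas et al.\ \cite{mitliagkas} showed that naturally occurring staleness acts like momentum. We choose the staleness deliberately, and use it to move the limit points of the method.

Our proofs borrow several standard tools: virtual iterates \cite{mania}, dissipativity \cite{raginsky}, Wald's identities \cite{gut}, and stages in which the variance shrinks with the error, as in SVRG \cite{svrg}. Reading the response of a system off its own fluctuations is also the idea behind likelihood-ratio estimation \cite{glynn}.

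\section{Setup}

\begin{table}[t]
\centering
\caption{Dependence of the squared gradient norm on $T$ after tuning the stepsize. The second and third rows assume bounded gradients. Our rows assume dissipativity and unequal mean speeds, and let the server select the output iterate. A rigid pair consists of two workers with deterministic, different computation times.}
\label{tab:rates}
\small
\begin{tabular}{lllll}
\toprule
Method & Server chooses & Source & Exact gradients & Stochastic gradients\\
\midrule
Pure & nothing & \cite{mishchenko,asgrad} & $\cO(T^{-1}+\zeta^2)$ & $\cO(T^{-1/2}+\zeta^2)$\\
Random & worker & \cite{koloskova,asgrad} & $\cO(T^{-1/2})$ & $\cO(T^{-1/2})$\\
Shuffled & worker & \cite{asgrad} & $\cO(T^{-2/3})$ & $\cO(T^{-1/2})$\\
\midrule
Any, with a rigid pair & model & Thm.~\ref{th:lower} & $\Omega(\zeta^2)$ & $\Omega(\zeta^2)$\\
Replay, no rigid pair & model & Thm.~\ref{th:upper} & $\cO(T^{-1})$ & $\cO(T^{-1/4})$\\
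Any, no rigid pair & model & Thm.~\ref{th:lower} & $\Omega(T^{-1})$ & $\Omega(T^{-1/3})$\\
\bottomrule
\end{tabular}
\end{table}

We seek a stationary point of
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d,
\]
where worker $i$ computes stochastic gradients $g_i$ of $f_i$. Table~\ref{tab:rates} summarizes the rates.

\subsection{Model Policies}
At time zero every worker starts a job at $x_0=0$. When worker $i_t$ delivers a gradient computed at the model $x_{\pi_t}$, the server sets
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\gamma g_{i_t}(x_{\pi_t})
\end{equation}
and sends the same worker a new job. The server's operations take no time. If several workers finish at the same instant, their gradients are applied in order of index, and then their new jobs are sent.

\begin{definition}
A \emph{model policy} chooses, for each new job, one of the iterates computed so far. It also decides when to stop and which iterate $\hat x$ to output. It is \emph{blind} if it chooses the indices of these iterates, and the stopping time, from arrival times and its own coin flips only.
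\end{definition}

In the notation of \cite{asgrad}, we fix $k_{t+1}=i_t$ and leave $\alpha_{t+1}$ free. Pure asynchronous SGD always sends the current model.

\subsection{Replay Asynchronous SGD}\label{sec:alg}
Suppose the history contained, for each worker, a model $z_i$ with $\nabla f_i(z_i)\approx0$. The server could \emph{park} the surplus jobs of fast workers at these models, where they do no harm. The difficulty is to get such models into the history, since the iterate is always being pushed by all workers. Algorithm~\ref{alg} does this for one worker $j$ at a time, while the others are sent their present $z_i$. We first describe the idea informally.

\paragraph{Balance.} If worker $j$ receives current models, its gradients settle around the vector $b$ that offsets the push of the others. We want to replace $b$ by $0$.

\paragraph{Seed.} Consider a window of $B$ jobs in which worker $j$ happens to be fast. The others push less during this window, so its gradients average to about $(1-\lambda)b$, with $\lambda$ of order $B^{-1/2}$. The server finds such windows by looking at the clock.

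\paragraph{Amplification.} Suppose some stored models have average gradient $b+u$. Let worker $j$ replay them on a fraction $\rho/(1+\rho)$ of its jobs. The remaining jobs receive current models and must restore the balance, so their gradients average to $b-\rho u$. Repeating this turns the deviation $-\lambda b$ into $-b$.

\medskip
To fix the parameters, let $s_j$ be the mean computation time of worker $j$. Let $H,H'$ be independent copies of the time it needs for $B$ jobs. Put
\begin{equation}\label{eq:params}
\lambda=\frac{\E|H-H'|}{2Bs_j},\quad K=2\Big\lfloor\log_4\frac1\lambda\Big\rfloor,\quad \rho=\lambda^{-1/K},\quad w_\ell=\min\{\ell,K+1-\ell\}^2 .
\end{equation}
Workers with the same deterministic time always finish together. We send them the same models and treat them as one worker, whose loss is the sum of theirs.

\begin{algorithm}[t]
\caption{Replay Asynchronous SGD}\label{alg}
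\begin{algorithmic}[1]
\State \textbf{Input:} integers $B_0,J,M$. Set $z_1=\dots=z_n=x_0$ and $B_m=2^mB_0$.
\State \textbf{Default:} unless stated otherwise, worker $i$ is sent $z_i$.
\For{$m=1,\dots,M$}
\State run \Call{Calibrate}{$j,B_m$} for each worker $j$, a deterministic worker last
\EndFor
\For{$JB_M$ rounds}
\State call the current model the \emph{anchor}, and use it for the next job of each worker
\State end the round when these $n$ gradients have been delivered
\EndFor
\State \textbf{Output:} a uniformly random anchor
\Statex
\Procedure{Phase}{$j,\theta,\nu,S$}
\State for each of the next $S$ jobs of worker $j$, independently, send the current model with probability $\theta$ and a sample from $\nu$ otherwise
\State \Return the uniform law on the $S$ models that were current when these jobs were sent
\EndProcedure
\Procedure{Calibrate}{$j,B$}
\If{worker $j$ is deterministic} $\nu\gets\textsc{Phase}(j,1,\cdot,B)$
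\Else
\State run $\textsc{Phase}(j,1,\cdot,2JB)$ and cut it into $J$ pairs of windows of $B$ consecutive jobs
\State from each pair keep the window that took less time (the first, if tied)
\State $\nu\gets$ the uniform law on the $JB$ models sent in the kept windows
\For{$\ell=1,\dots,K$} $\nu\gets\textsc{Phase}\big(j,\frac1{1+\rho},\nu,\lceil JB/w_\ell\rceil\big)$
\EndFor
\EndIf
\State when the last job is delivered, draw a new $z_j$ from $\nu$ and send it to worker $j$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Convergence Theory}

\subsection{Theoretical Assumptions}

The first three assumptions are those used for pure asynchronous SGD in \cite{asgrad}.

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:noise}
Each job uses a fresh independent sample, even if its model has been used before. Moreover, $\E g_i(x)=\nabla f_i(x)$ and $\E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.
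\end{assumption}
\begin{assumption}\label{as:het}
$\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.
\end{assumption}

We also need the losses to pull distant points back.

\begin{assumption}\label{as:diss}
There are $\mu,R>0$ such that $\langle\nabla f_i(x),x\rangle\ge\mu(\|x\|^2-R^2)$ for all $i$ and $x$.
\end{assumption}

This allows non-convex losses. For example, it holds with $R=G/(2\mu)$ for any $G$-Lipschitz loss plus the weight decay $\mu\|x\|^2$. Remark~\ref{rem:diss} shows that it cannot simply be dropped.

\begin{assumption}\label{as:time}
The computation times of worker $i$ are positive and i.i.d., with mean $s_i$ and standard deviation $v_is_i$. They are independent across workers and of all samples and coins, and do not depend on the model sent. Each such time $D$ satisfies $\sup_u\E[(D-u)^2\mid D>u]<\infty$, the supremum being over $u\ge0$ with $\Pr(D>u)>0$.
\end{assumption}

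All bounded times and all exponential times qualify.

\subsection{Notation}
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $n$, $L/\mu$ and the laws of the computation times. They may change from line to line, and never depend on the dimension. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide such constants.

\begin{definition}
Worker $i$ is \emph{deterministic} if $v_i=0$, and \emph{random} otherwise. Two deterministic workers with $s_i\ne s_j$ form a \emph{rigid pair}.
\end{definition}

\subsection{Analysis of Replay Asynchronous SGD}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:smooth}, \ref{as:noise}, \ref{as:diss} and \ref{as:time} hold with $\sigma\le LR$, and suppose there is no rigid pair. For every $\gamma\le c/L$ and $T\ge1$ there is a blind model policy that uses at most $T$ iterations in expectation and satisfies
\begin{equation}\label{eq:upper}
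\E\|\nabla f(\hat x)\|^2\le C\left(\frac{R^2}{\gamma^2T}+\frac{R\sigma}{\gamma\sqrt T}+L\gamma\sigma^2\right).
\end{equation}
The policy depends only on $\gamma,T,L,\mu,R,\sigma$ and the timing laws.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The condition $\sigma\le LR$ can always be met by increasing $R$.

The bound has three terms, and none involves $\zeta$. The last is the usual noise term. The middle one is the cost of separating the seed from gradient noise. The first replaces the usual optimization term of order $1/(\gamma T)$. It reflects diffusion: a random walk with steps $\gamma\eta$ needs $R^2/(\gamma\eta)^2$ steps to travel a distance $R$. We show next that every policy pays this price.

\subsection{Analysis of Arbitrary Model Policies}

For $\psi\in\R^n$ write $\bar\psi=\frac1n\sum_i\psi_i$ and $v_\psi=\sum_i|\psi_i|v_i$. Call $\psi$ \emph{hidden} if $\sum_i\psi_i/s_i=0$ and $\max_i|\psi_i-\bar\psi|\le1$. These are the slopes in the symmetry from the introduction.

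\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:time} hold. Let $L\ge2\mu$, $\max\{\zeta,\sigma\}\le\mu R/4$, $\gamma\le1/L$ and $T\ge1$, and let $\psi$ be hidden. There is a convex instance satisfying Assumptions \ref{as:smooth}--\ref{as:diss} on which every model policy has, with probability at least $5/8$,
\[
\min_{t\le T}\|\nabla f(x_t)\|^2\ge\bar\psi^{\,2}\min\left\{\zeta^2,\frac{R^2}{64\gamma^2(n+6v_\psi\sqrt T)^2}\right\}+\frac{L\gamma\sigma^2}{8}.
\]
If $\sigma=0$, the instance can be taken one-dimensional.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To combine the theorems, consider model policies that use at most $T$ iterations in expectation. Let $\err(\gamma,T)$ be the infimum over these policies of the supremum of $\E\|\nabla f(\hat x)\|^2$ over instances, of any dimension, that satisfy Assumptions \ref{as:smooth}--\ref{as:diss}.

\begin{corollary}\label{cor:main}
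Let Assumption~\ref{as:time} hold, with the $s_i$ not all equal. Let $L\ge2\mu$, $\zeta>0$ and $\max\{\zeta,\sigma\}\le\mu R/4$.
\begin{enumerate}
\item If there is a rigid pair, then $\err(\gamma,T)\gtrsim\zeta^2$ for all $\gamma\le1/L$ and all $T$.
\item If there is no rigid pair and $\sigma=0$, then for all $\gamma\le c/L$ and $T\ge R^2/(\gamma\zeta)^2$,
\[
\err(\gamma,T)=\Theta\Big(\frac{R^2}{\gamma^2T}\Big).
\]
\item If there is no rigid pair and $\sigma>0$, then
\[
\min\Big\{\zeta^2,\frac{(LR\sigma^2)^{2/3}}{T^{1/3}}\Big\}\lesssim\inf_{\gamma\le1/L}\err(\gamma,T)\lesssim\frac{L^2R^2}{T}+\frac{(LR\sigma^3)^{1/2}}{T^{1/4}}.
\]
\end{enumerate}
\end{corollary}

When all workers are deterministic, the floor given by Theorem~\ref{th:lower} equals the worst-case bias of the speed-weighted objective, including its constant (Remark~\ref{rem:const}). The hard instance relies on a region without curvature, and the next result shows that this is essential.

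\begin{proposition}\label{prop:periodic}
Let $\sigma=0$, let each $f_i$ be $L$-smooth and $\mu$-strongly convex, and let all computation times be deterministic with rational ratios. For every small enough $\gamma$ and every integer $B\ge1$, a blind model policy reaches $\|\nabla f(\hat x)\|\le Ce^{-cB}$ within $CB^2$ iterations. Here the constants may also depend on $\gamma$ and the instance.
\end{proposition}

\section{Conclusion}

The heterogeneity floor is not forced by keeping all workers busy and weighting all gradients equally. Under our assumptions, the choice of models removes it exactly when there is no rigid pair. The price is a diffusive dependence on the stepsize, which makes noisy problems polynomially slower than under balanced assignment.

Algorithm~\ref{alg} is meant to establish this limit and is not a practical proposal: it stores many past models, and we have not optimized its constants. The exact exponent for stochastic gradients, between $1/4$ and $1/3$, remains open.

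\appendix

\section{Useful Lemmas}

\begin{lemma}\label{lem:geom}
Let $\phi$ be one of $f_1,\dots,f_n,f$, and let $a\in\R^d$. Then $\phi-\langle a,\cdot\rangle$ has a global minimizer of norm at most $R+\|a\|/\mu$. In particular, $\|\nabla\phi(x)\|\le L(\|x\|+R)$.
\end{lemma}
\begin{proof}
If $\|x\|>R+\|a\|/\mu$, Assumption~\ref{as:diss} gives $\langle\nabla\phi(x)-a,x\rangle>0$. The function therefore increases along rays outside this ball, and its minimum over the ball is global. For the last claim take $a=0$ and use smoothness.
\end{proof}

The server's \emph{history} consists of the arrival times, delivered gradients and coin flips so far. It does not contain the noise or the remaining time of unfinished jobs.

\begin{lemma}\label{lem:count}
Condition on the history at a delivery instant that is a stopping time.
\begin{enumerate}
\item[(a)] The remaining time of each current job has second moment at most $C$.
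\item[(b)] The number of deliveries of worker $i$ in the next $u$ time units has second moment at most $C(1+u)^2$. This remains true given its remaining time and all times of the other workers.
\item[(c)] The number of iterations until every worker has delivered twice has second moment at most $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The history reveals only the age of an unfinished job, so (a) is Assumption~\ref{as:time}. For (b), choose $\epsilon>0$ such that a job lasts at least $\epsilon$ with probability at least $1/2$. The count is at most one plus the number of new jobs needed to see $\lfloor u/\epsilon\rfloor+1$ such long jobs, which is a sum of geometric variables. For (c), the count of worker $i$ is at most $2$ plus the sum, over $l\ne i$, of its deliveries up to the second delivery of $l$. Apply (b) given the times of $l$, and then (a).
\end{proof}

\section{Proofs for Analysis of Replay Asynchronous SGD}\label{app:upper}

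As there is no rigid pair, all deterministic workers merge into one, as in Section~\ref{sec:alg}. The assumptions then hold with $nL$, $\sqrt n\sigma$ and $\sqrt nR$ in place of $L$, $\sigma$ and $R$. The objective and the iteration count change by factors of at most $n$. We may thus assume that at most one worker is deterministic. Dividing the losses by $L$ and multiplying $\gamma$ by $L$, we also assume $L=1$, $\sigma\le R$ and $\gamma\le c$. Gradients grow at most linearly, so all second moments below are finite by induction.

\subsection{Key Lemmas}

Fix a call of $\textsc{Calibrate}(j,B)$, and condition throughout this subsection on the history when its first job is sent. Every worker $i\ne j$ then holds a job at $z_i$. Number the jobs of worker $j$ by $k=0,1,\dots$. Let $X_k$ be the current model when job $k$ is sent, $q_k$ the model sent, and $s_jD_k$ the duration of the job, so that $\E D_k=1$. Define
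\[
b=-\sum_{i\ne j}\frac{s_j}{s_i}\nabla f_i(z_i),\qquad Q=\sigma^2+\sum_{i\ne j}\|\nabla f_i(z_i)\|^2,\qquad A=R^2+\|X_0\|^2 .
\]
Note that $\|b\|^2\le CQ$. Let $\omega_{i,k}$ be the remaining time of worker $i$ when job $k$ is sent, and introduce the virtual iterates
\[
Y_k=X_k+\gamma\sum_{i\ne j}\frac{\omega_{i,k}}{s_i}\nabla f_i(z_i).
\]
Let $\cG_k$ be generated by the history just before $q_k$ is chosen and by $(\omega_{i,k})_{i\ne j}$. This is a filtration. We write $\E_k=\E[\,\cdot\mid\cG_k]$.

\begin{lemma}\label{lem:virtual}
We have $\E\|X_k-Y_k\|^2\le C\gamma^2Q$ and
\begin{equation}\label{eq:virtual}
Y_{k+1}=Y_k-\gamma h_k,\qquad h_k=\nabla f_j(q_k)-D_kb+\xi_k,
\end{equation}
where $\xi_k$ is $\cG_{k+1}$-measurable. Given $\cG_k$, $q_k$ and the entire sequence $(D_l)_{l\ge0}$, the vector $\xi_k$ has mean zero and second moment at most $C(1+D_k)Q$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:count}(a). During job $k$, worker $i\neq j$ delivers some number $N_i$ of gradients and starts $N_i$ new jobs, of durations $d_{i,1},\dots,d_{i,N_i}$. Hence $\omega_{i,k+1}=\omega_{i,k}+\sum_{l\le N_i}d_{i,l}-s_jD_k$, that is,
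\[
N_i=\frac{s_jD_k+\omega_{i,k+1}-\omega_{i,k}}{s_i}+m_i,\qquad m_i=\sum_{l\le N_i}\Big(1-\frac{d_{i,l}}{s_i}\Big).
\]
By \eqref{eq:update},
\[
X_{k+1}=X_k-\gamma\Big(\nabla f_j(q_k)+\sum_{i\ne j}N_i\nabla f_i(z_i)+\xi_k'\Big),
\]
where $\xi_k'$ is the total noise of the delivered gradients. Substituting for $N_i$ gives \eqref{eq:virtual} with $\xi_k=\xi_k'+\sum_{i\ne j}m_i\nabla f_i(z_i)$.

Under the stated conditioning, the event $\{N_i\ge l\}$ depends only on $d_{i,1},\dots,d_{i,l-1}$, and $\E N_i\le C(1+D_k)$ by Lemma~\ref{lem:count}(b). Wald's identities give $\E m_i=0$ and $\E m_i^2=v_i^2\E N_i$. Given also the counts $N_i$, the vector $\xi'_k$ is a sum of $1+\sum_iN_i$ independent centered vectors, each of variance at most $\sigma^2$. The claim follows.
\end{proof}

For a law $\nu$ on past models, write $e(\nu)=\int\nabla f_j\,d\nu$.

\begin{lemma}\label{lem:phase}
Consider $\textsc{Phase}(j,\theta,\nu,S)$ with $\theta\in[1/5,1]$, starting at job $k_0$ and returning $\nu'$. Put
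\[
a=b-\frac{1-\theta}{\theta}\big(e(\nu)-b\big),\qquad V=Q+\E\!\int\!\|\nabla f_j\|^2d\nu,\qquad U=R^2+V+\E\|Y_{k_0}\|^2,
\]
with $a=b$ and $V=Q$ if $\theta=1$. Then, with $k$ ranging over the phase,
\begin{align}
\E\|Y_{k+1}\|^2&\le(1-c\gamma)\E\|Y_k\|^2+C\gamma(R^2+V),\label{eq:stab}\\
\E\!\int\!\|\nabla f_j-a\|^2d\nu'&\le C\Big(\frac U{\gamma S}+\gamma V\Big),\label{eq:spread}\\
\E\|e(\nu')-a\|^2&\le C\Big(\frac U{\gamma^2S^2}+\frac VS\Big).\label{eq:mean}
\end{align}
\end{lemma}
\begin{proof}
The vector $a$ is $\cG_{k_0}$-measurable and $\E\|a\|^2\le CV$. Let $\Phi=f_j-\langle a,\cdot\rangle$. Lemma~\ref{lem:virtual} gives
\begin{equation}\label{eq:moments}
\E_kh_k=\theta\nabla\Phi(X_k),\qquad \E\|h_k\|^2\le C\big(\E\|\nabla\Phi(X_k)\|^2+V\big).
\end{equation}

By dissipativity, smoothness and Young's inequality,
\[
\langle Y_k,\nabla\Phi(X_k)\rangle\ge\frac\mu2\|Y_k\|^2-\mu R^2-\frac1\mu\big(\|X_k-Y_k\|^2+\|a\|^2\big).
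\]
By Lemma~\ref{lem:geom} and \eqref{eq:moments}, $\E\|h_k\|^2\le C(\E\|Y_k\|^2+R^2+V)$. Expanding $\|Y_k-\gamma h_k\|^2$ and using $\gamma\le c$ proves \eqref{eq:stab}. In particular, $\E\|Y_k\|^2\le CU$ for $k_0\le k\le k_0+S$.

Next, $\langle\nabla\Phi(Y_k),\nabla\Phi(X_k)\rangle\ge\frac12\|\nabla\Phi(X_k)\|^2-\frac12\|X_k-Y_k\|^2$. Smoothness of $\Phi$ and \eqref{eq:moments} therefore give
\[
\E\Phi(Y_{k+1})\le\E\Phi(Y_k)-c\gamma\,\E\|\nabla\Phi(X_k)\|^2+C\gamma^2V .
\]
By Lemma~\ref{lem:geom}, $\E[\Phi(Y_{k_0})-\min\Phi]\le CU$. Summing over the phase proves \eqref{eq:spread}.

Finally, summing \eqref{eq:virtual} yields
\[
\theta S\big(e(\nu')-a\big)=\frac{Y_{k_0}-Y_{k_0+S}}\gamma-\sum_k(h_k-\E_kh_k).
\]
The first term has second moment at most $CU/\gamma^2$. The martingale has second moment at most $C(SV+U/\gamma)$, by \eqref{eq:moments} and \eqref{eq:spread}. This proves \eqref{eq:mean}.
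\end{proof}

Unlike \eqref{eq:spread}, the bound \eqref{eq:mean} has no term that persists as $S$ grows. This is what lets the mean survive amplification. From now on put
\[
\delta=\gamma+\frac1J+\frac1{\gamma^2B}.
\]

\begin{lemma}\label{lem:seed}
Let worker $j$ be random, and let $\nu_0$ be the uniform law on the models in the kept windows. Then $cB^{-1/2}\le\lambda\le CB^{-1/2}$ and
\[
\E\|e(\nu_0)-(1-\lambda)b\|^2\le\frac CB\Big(\frac A{\gamma^2B}+\delta Q\Big).
\]
\end{lemma}
\begin{proof}
For a window $I$ let $Z_I=\sum_{k\in I}(D_k-1)$, and let $Z,Z'$ be the values for the two windows of a pair. Then $\lambda=\E|Z-Z'|/(2B)\le v_j/\sqrt{2B}$. The difference $Z-Z'$ is a sum of $B$ independent symmetric variables distributed as $D_0-D_1$. Conditioning on their signs, Jensen's and Khintchine's inequalities give $\E|Z-Z'|\ge\E|D_0-D_1|\sqrt{B/2}$. Since $v_j>0$, this proves the lower bound on $\lambda$.

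In the seed phase $q_k=X_k$. Summing \eqref{eq:virtual} over the kept windows gives
\[
e(\nu_0)-(1-\lambda)b=\frac1{JB}\sum_{I\text{ kept}}\Big[(Z_I+\lambda B)\,b+\frac{Y_{\min I}-Y_{\max I+1}}\gamma-\sum_{k\in I}\xi_k\Big].
\]
We bound the second moments of the three parts.
\begin{itemize}
\item The kept values $Z_I$ are $J$ independent copies of $\min\{Z,Z'\}$, which has mean $-\lambda B$ and variance at most $CB$. This part contributes at most $CQ/(JB)$.
\item By \eqref{eq:stab}, $\E\|Y_k\|^2\le C(A+Q)$. The triangle inequality over all $2J$ windows bounds the second part by $C(A+Q)/(\gamma B)^2$.
\item The set of kept windows is a function of $(D_l)$. Given $(D_l)$, the $\xi_k$ are martingale differences by Lemma~\ref{lem:virtual}. This part contributes at most $CQ/(JB)$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:cal}
Let $\delta\le c$. The calibration uses at most $CJB$ iterations in expectation, and the model $X_{\rm end}$ at its end satisfies
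\begin{equation}\label{eq:end}
\E\|X_{\rm end}\|^2\le C\Big(R^2+Q+\frac A{\gamma^2B}\Big).
\end{equation}
The new parking model satisfies
\begin{equation}\label{eq:cal}
\E\|\nabla f_j(z_j)\|^2\le C\Big(\frac A{\gamma^2B}+\delta Q\Big)+
\begin{cases}0&\text{if $j$ is random,}\\ 2\|b\|^2&\text{if $j$ is deterministic.}\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
We have $\E\|Y_0\|^2\le C(A+Q)$. By Lemma~\ref{lem:count}(b), each job of worker $j$ spans at most $C$ iterations in expectation. For a deterministic worker the claims now follow from \eqref{eq:stab} and \eqref{eq:spread} with $a=b$, using $(1-c\gamma)^B\le C/(\gamma B)$.

Let $j$ be random. For small $\delta$, Lemma~\ref{lem:seed} gives $\lambda\le1/4$. By \eqref{eq:params}, $K\ge2$ is then even, $\rho\in[2,4]$, and
\begin{equation}\label{eq:gain}
\rho^K=1/\lambda\le C\sqrt B,\qquad K^2\le C\sqrt B\le C\gamma B .
\end{equation}
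Since $\sum_\ell1/w_\ell\le4$, worker $j$ performs at most $CJB$ jobs.

Count the seed phase as phase $0$, with $w_0=1$. For $\ell\ge1$ let $\nu_\ell$ be the law returned by phase $\ell$. Let $a_\ell,V_\ell,U_\ell$ be the quantities of Lemma~\ref{lem:phase} for phase $\ell$. Define
\[
W=\max_{0\le\ell\le K}\frac{V_\ell}{w_\ell}\ge Q,\qquad \cE=\frac A{\gamma^2B}+\delta W .
\]
Iterating \eqref{eq:stab} from the start of the calibration gives $U_\ell\le C(A+\ell^2W)$ for $\ell\ge1$.

\emph{The means.} The intended mean after phase $\ell$ is $b_\ell=\big(1-(-\rho)^\ell\lambda\big)b$. Note that $\|b_\ell\|\le2\|b\|$ and $b_K=0$. Since $(1-\theta)/\theta=\rho$,
\begin{equation}\label{eq:amp}
a_\ell-b_\ell=-\rho\big(e(\nu_{\ell-1})-b_{\ell-1}\big).
\end{equation}
Phase $\ell\geq1$ has length at least $JB/\ell^2$, so \eqref{eq:mean} gives
\[
\E\|e(\nu_\ell)-a_\ell\|^2\le C\Big(\frac{\ell^4(A+\ell^2W)}{\gamma^2J^2B^2}+\frac{\ell^4W}{JB}\Big)\le\frac{C\ell^6\cE}B .
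\]
Let $\beta_\ell^2=\E\|e(\nu_\ell)-b_\ell\|^2$. By \eqref{eq:amp}, $\beta_\ell\le\rho\beta_{\ell-1}+C\ell^3\sqrt{\cE/B}$. By Lemma~\ref{lem:seed}, $\beta_0\le C\sqrt{\cE/B}$. Using $\rho\ge2$ and \eqref{eq:gain}, we obtain for all $\ell\le K$
\begin{equation}\label{eq:beta}
\beta_\ell\le C\rho^K\sqrt{\cE/B}\,\Big(1+\sum_{r\ge1}2^{-r}r^3\Big)\le C\sqrt{\cE}.
\end{equation}

\emph{The second moments.} For $\ell\ge1$, combine \eqref{eq:spread} with \eqref{eq:gain}--\eqref{eq:beta}:
\begin{equation}\label{eq:second}
\E\!\int\!\|\nabla f_j-b_\ell\|^2d\nu_\ell\le C\beta_{\ell-1}^2+Cw_\ell\Big(\frac{A+K^2W}{\gamma JB}+\gamma W\Big)\le Cw_\ell\,\cE .
\end{equation}
The law $\nu_0$ is at most twice the uniform law on the whole seed phase, so \eqref{eq:spread} also gives $\E\int\|\nabla f_j\|^2d\nu_0\le C(Q+\cE)$. Hence $V_{\ell+1}\le C(Q+w_\ell\cE)$ for all $\ell<K$. Since $w_\ell\le4w_{\ell+1}$, it follows that $W\le C(Q+\cE)$. For small $\delta$ we absorb the term $C\delta W$ and get
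\[
W\le C\Big(Q+\frac A{\gamma^2B}\Big),\qquad\cE\le C\Big(\frac A{\gamma^2B}+\delta Q\Big).
\]
Now \eqref{eq:cal} is \eqref{eq:second} with $\ell=K$, because $b_K=0$ and $w_K=1$.

The last phase has length $JB$ and $V_K\le W$. Applying \eqref{eq:stab} over it gives
\[
\E\|Y_{\rm end}\|^2\le C\,\frac{A+K^2W}{\gamma B}+C(R^2+W).
\]
Together with \eqref{eq:gain} and Lemma~\ref{lem:virtual}, this proves \eqref{eq:end}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Expectations are now unconditional. Let $\delta_0$ be a sufficiently small constant, let $\gamma\le\delta_0/3$, and set
\[
B_0=\Big\lceil\frac3{\delta_0\gamma^2}\Big\rceil,\qquad J=\Big\lceil\frac3{\delta_0}+\frac{\gamma\sigma\sqrt T}R\Big\rceil .
\]
Then $\delta\le\delta_0$ in every calibration. The constants multiplying $\delta_0$ below do not depend on it. We track the parking error $\Delta=\sum_i\E\|\nabla f_i(z_i)\|^2$, which starts at $\Delta_0\le nR^2$.

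\emph{Uniform bounds.} Let $\bar\Delta$ be the largest value of $\Delta$ during the run. Let $\bar A$ be the largest value of $R^2+\E\|x\|^2$, where $x$ is the current model at the start of a calibration or of the first round. Before each calibration the server waits for one delivery, with all workers parked. By Lemma~\ref{lem:count}(c), this moves the iterate by at most $C\gamma^2(\sigma^2+\bar\Delta)$ in mean square. Thus \eqref{eq:end} gives $\bar A\le C(R^2+\bar\Delta+\delta_0\bar A)$, and so $\bar A\le C(R^2+\bar\Delta)$.

By \eqref{eq:cal}, the contribution of a random worker to $\Delta$ never exceeds $R^2+C\delta_0(R^2+\bar\Delta)$. The vector $b$ of the deterministic worker involves only random workers, so its contribution obeys the same bound up to a constant factor. Hence $\bar\Delta\le CR^2+C\delta_0\bar\Delta$, and $\bar\Delta,\bar A\le CR^2$.

\emph{Contraction.} Let $\Delta_m$ be the parking error after the $m$-th sweep over the workers, and put
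\[
\Gamma_m=\frac{R^2}{\gamma^2B_m}+\Big(\frac1J+\gamma\Big)\sigma^2 .
\]
During sweep $m$ each $z_i$ has either its old or its new value, so $\E Q\le\sigma^2+\Delta_{m-1}+\Delta_m$. By \eqref{eq:cal} and $\sigma\le R$, each random worker contributes at most $C\Gamma_m+C\delta_0(\Delta_{m-1}+\Delta_m)$ to $\Delta_m$. So does the deterministic worker, because it is calibrated last and its vector $b$ involves only new values. For small $\delta_0$ we conclude that $\Delta_m\le\frac14\Delta_{m-1}+C\Gamma_m$. We now fix $\delta_0$. Since $\Gamma_m\le2^{M-m}\Gamma_M$ and $4^{-M}\le C/(\gamma^2B_M)$, we obtain
\[
\Delta_M\le C\Gamma_M .
\]

\emph{The rounds.} Each round starts and ends with every worker holding a job at its parking model. If worker $i$ delivers $N_i$ gradients in a round with anchor $y$, the next anchor is
\[
y^+=y-\gamma\big(n\nabla f(y)+r+\xi\big),\qquad r=\sum_i(N_i-1)\nabla f_i(z_i),
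\]
where $\xi$ is the total noise. Given the history at the start of the round, $\xi$ has mean zero. Lemma~\ref{lem:count}(c) gives $\E\|\xi\|^2\le C\sigma^2$ and $\E\|r\|^2\le C\Delta_M$. By smoothness, Young's inequality and $\gamma\le c$,
\[
\E f(y^+)\le\E f(y)-\frac\gamma4\E\|\nabla f(y)\|^2+C\gamma\Delta_M+C\gamma^2\sigma^2 .
\]
At the first anchor, $\E f(y)-\min f\le CR^2$ by Lemma~\ref{lem:geom} and the bound on $\bar A$. Summing over the $JB_M$ rounds gives $\E\|\nabla f(\hat x)\|^2\le C\Gamma_M$.

\emph{Choice of $M$.} By Lemmas \ref{lem:count}(c) and \ref{lem:cal}, the run uses at most $C_1JB_M$ iterations in expectation, for a constant $C_1$. Take the largest $M\ge1$ with $C_1JB_M\le T$. Then
\[
\Gamma_M\le C\Big(\frac{R^2J}{\gamma^2T}+\frac{\sigma^2}J+\gamma\sigma^2\Big),
\]
and our choice of $J$ gives \eqref{eq:upper}. If no such $M$ exists, then $\gamma^2T\le CJ$. In that case output $x_0$, for which $\|\nabla f(x_0)\|^2\le R^2\le CR^2J/(\gamma^2T)$. \qed

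\section{Proofs for Analysis of Arbitrary Model Policies}\label{app:lower}

Let $p_i=s_i^{-1}/\sum_ls_l^{-1}$ be the long-run share of worker $i$. A hidden vector satisfies $\sum_ip_i\psi_i=0$. Hence $|\bar\psi|=|\sum_ip_i(\psi_i-\bar\psi)|\le1$ and $|\psi_i|\le2$.

\subsection{Proof of Theorem~\ref{th:lower}}

Write $x=(y,y',y'')\in\R\times\R\times\R^{4T^2}$, and set
\[
\eta=\min\Big\{\zeta,\frac R{8\gamma(n+6v_\psi\sqrt T)}\Big\},\qquad a=\sigma\sqrt{\gamma/L},
\]
\[
f_i(x)=\frac L2\Big(|y|-\frac R4\Big)_+^2+\eta\psi_iy+\frac L2(y'-a)^2+\frac L2\|y''\|^2 .
\]
The noise adds $\pm\sigma$, with a uniform sign, to a uniformly random coordinate of the $y''$ block. If $\sigma=0$, the blocks $y'$ and $y''$ can be omitted.

The losses are convex and satisfy Assumptions \ref{as:smooth}--\ref{as:het}. Since $L\ge2\mu$ and $|\eta\psi_i|\le\mu R/2$, the first coordinate contributes at least $2\mu y^2-\mu R|y|\ge\mu y^2-\mu R^2/4$ to $\langle\nabla f_i(x),x\rangle$. The second contributes at least $\mu y'^2-\gamma\sigma^2/2$, and $\gamma\sigma^2\le\mu R^2$. The third block contributes $L\|y''\|^2$. So Assumption~\ref{as:diss} holds.

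\emph{The first coordinate.} Let $S_{i,l}$ be the total duration of the first $l$ jobs of worker $i$, and let $M_i=\max_{l\le T+1}|S_{i,l}/s_i-l|$. Doob's inequality gives $\E M_i\le2v_i\sqrt{T+1}\le3v_i\sqrt T$. With probability at least $3/4$ we therefore have
\[
\sum_i|\psi_i|M_i\le12v_\psi\sqrt T .
\]
On this event we show by induction that $|y_t|\le R/4$ for all $t\le T$.

Let $u$ be the clock time of the $t$-th update, and let $N_i$ count the gradients of worker $i$ among the first $t$ updates. Then $S_{i,N_i}\le u\le S_{i,N_i+1}$, so $|N_i-u/s_i|\le1+M_i$. By the induction hypothesis, each of these gradients has first coordinate $\eta\psi_i$, whichever model was sent. Since $\psi$ is hidden,
\[
|y_t|=\gamma\eta\Big|\sum_i\psi_i\Big(N_i-\frac u{s_i}\Big)\Big|\le\gamma\eta\big(2n+12v_\psi\sqrt T\big)\le\frac R4 .
\]
Thus the first coordinate of $\nabla f(x_t)$ equals $\eta\bar\psi$ for all $t\le T$.

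\emph{The other coordinates.} Let $m=\lfloor1/(2\gamma L)\rfloor$. Consider a scalar sequence that is zero before time $t_0$, equals $h\ge0$ at $t_0$, and then follows $u_{t+1}=u_t-\gamma Lu_{\pi_t}$ with arbitrary $\pi_t\le t$. By induction, each of the next $m$ steps subtracts a number in $[0,\gamma Lh]$. Hence
\begin{equation}\label{eq:persist}
u_t\in[h/2,h]\qquad\text{for }t_0\le t\le t_0+m .
\end{equation}
Applied to $a-y_t'$ with $t_0=0$, this shows that the $y'$ coordinate contributes at least $L^2a^2/4=L\gamma\sigma^2/4$ to $\|\nabla f(x_t)\|^2$ for $t\le m$.

With probability at least $7/8$, the noises of the first $T$ updates hit distinct coordinates. Up to sign, each such coordinate obeys \eqref{eq:persist} with $h=\gamma\sigma$ until time $T$. For $m<t\le T$, at least $m+1\ge1/(2\gamma L)$ coordinates of $y_t''$ thus have magnitude at least $\gamma\sigma/2$. They contribute at least $L\gamma\sigma^2/8$. Both events hold with probability at least $5/8$. \qed

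\subsection{Proof of Corollary~\ref{cor:main}}

Choose two workers with $s_1<s_2$, a rigid pair if there is one. Let $\psi_1=-s_1/(2s_2)$, $\psi_2=1/2$, and $\psi_i=0$ otherwise. This vector is hidden, and $\bar\psi=(1-s_1/s_2)/(2n)>0$. A policy with at most $T$ expected iterations stops within $4T$ iterations with probability at least $3/4$. So the bound of Theorem~\ref{th:lower} for horizon $4T$ holds at $\hat x$ with probability at least $3/8$.

For a rigid pair, $v_\psi=0$ and $R/(8\gamma n)\ge\zeta/n$, which proves the first claim. In general we get
\[
\err(\gamma,T)\gtrsim\min\Big\{\zeta^2,\frac{R^2}{\gamma^2T}\Big\}+L\gamma\sigma^2 .
\]
Together with Theorem~\ref{th:upper} this proves the second claim. Minimizing over $\gamma$ gives the lower bound in the third. For its upper bound, use \eqref{eq:upper} with $\gamma=\min\{c/L,(R/(L\sigma\sqrt T))^{1/2}\}$. The additional term $LR\sigma/\sqrt T$ that arises is a weighted geometric mean of the two stated terms. \qed

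\begin{remark}[The constant in the floor]\label{rem:const}
Let all workers be deterministic. Put $\epsilon_i=1$ on the $\lfloor n/2\rfloor$ fastest, $\epsilon_i=-1$ on the $\lfloor n/2\rfloor$ slowest, and $\epsilon_i=0$ on any remaining worker. Let $\beta=\sum_ip_i\epsilon_i$. The vector $\psi_i=\epsilon_i-\beta$ is hidden, and for $\gamma\le1/(nL)$ Theorem~\ref{th:lower} gives the floor $\beta^2\zeta^2$.

Conversely, let $\tilde p$ be a median of the $p_i$, so that $\sum_i|p_i-\tilde p|=\beta$. At any stationary point of $\sum_ip_if_i$ we have $\nabla f=-\sum_i(p_i-\tilde p)(\nabla f_i-\nabla f)$, and hence $\|\nabla f\|^2\le\beta^2\zeta^2$.
\end{remark}

\begin{remark}[The need for Assumption~\ref{as:diss}]\label{rem:diss}
Let $\psi$ be hidden with $\bar\psi>0$, let $\sigma=0$, and take $f_i(x)=\frac L2(-x-r)_+^2+\zeta(\psi_i-\bar\psi/2)x$ on $\R$. Assumptions \ref{as:smooth}--\ref{as:het} hold and $f$ is bounded below. While the iterates stay in $[-r,\infty)$, they equal $\gamma\zeta\Sigma_t$, where $\Sigma_t=\bar\psi t/2-\sum_i\psi_iN_i$ does not depend on the policy. By the law of large numbers $\Sigma_t/t\to\bar\psi/2$, so $\inf_t\Sigma_t$ is almost surely finite. For large $r$, with probability at least $1/2$, every policy with $\gamma\le1/L$ then has $f'(x_t)=\zeta\bar\psi/2$ forever, even if all workers are random.
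\end{remark}

\section{Proof of Proposition~\ref{prop:periodic}}

Let $P$ be a common multiple of the $s_i$, and split time into periods of length $P$. All workers deliver at the end of each period. Fix $j$ and let $m=P/s_j$. Assume $\gamma\le\min\{1/(mL),1/(nL),\mu/(2L^2)\}$ for every such $m$.

Send $x_0$ to all workers for one period, and keep sending it to the workers other than $j$. Their gradients sum to a fixed vector $-mb$ per period. Let $\bar x$ solve $\nabla f_j(\bar x)=b$. At the start of period $k$, let $y_k^-$ and $y_k^+$ be the iterates just before and just after the gradient that worker $j$ delivers at that instant is applied.

First, for $B$ periods, use $y_k^+$ for all jobs of worker $j$ in period $k$. Then $y_{k+1}^+=y_k^+-\gamma m(\nabla f_j(y_k^+)-b)$, which contracts towards $\bar x$ by the factor $1-\gamma m\mu$. Renumber the periods so that the resulting point is $y_0^+$. It satisfies $\|y_0^+-\bar x\|\le Ce^{-cB}$.

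Next, for $B$ periods, use $y_k^-$ instead. For $k\ge1$,
\[
y_{k+1}^-=y_k^--\gamma\big(\nabla f_j(y_{k-1}^-)+(m-1)\nabla f_j(y_k^-)-mb\big).
\]
Let $d_k=\|y_k^--\bar x\|$. For $k\ge2$ we have $\|y_k^--y_{k-1}^-\|\le\gamma mL\max\{d_{k-1},d_{k-2}\}$, and therefore
\[
d_{k+1}\le(1-\gamma m\mu)d_k+\gamma^2mL^2\max\{d_{k-1},d_{k-2}\}\le\Big(1-\frac{\gamma m\mu}2\Big)\max\{d_k,d_{k-1},d_{k-2}\}.
\]
Thus $u=y_0^+-y_B^-$ has norm at most $Ce^{-cB}$.

Between $y_0^+$ and $y_B^-$ the other workers contribute $-mBb$, while worker $j$ contributes only $mB-1$ gradients. These gradients sum to $mBb+u/\gamma$. They cancel $B$ periods of the other workers with one job to spare.

Now run $B$ blocks of $B$ periods. In each block send worker $j$ the current model $y$ once, and then replay those $mB-1$ models. The block maps $y$ to $y-\gamma\nabla f_j(y)-u$. After $B$ blocks we reach a model $z_j$ with $\|\nabla f_j(z_j)\|\le Ce^{-cB}$.

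Repeat this for every $j$. All starting points are bounded independently of $B$. Finally, for $B$ periods, give each worker $i$ one job at the model that opens the period and all its other jobs at $z_i$. This is gradient descent on $f$ with stepsize $n\gamma$ and an error of at most $Ce^{-cB}$ per step. Its last iterate has the claimed accuracy, and the whole run takes at most $CB^2$ iterations. \qed

\end{document}
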